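# Resampling Accelerates Progressive Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed set of scenarios, the current iterate of progressive hedging (PH) may need order $\varepsilon^{-2}$ iterations to reach accuracy $\varepsilon$. We study PH when, in each iteration, every scenario is replaced with a small probability by a fresh draw that starts with a zero multiplier. The penalty stays fixed, and the subproblems and the multiplier step are the classic ones. We prove that this resampling makes PH a strict contraction in mean square and speeds it up quadratically. The current iterate solves the true stochastic program to accuracy $\varepsilon$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations and $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$ scenarios, in any dimension and for any distribution. Apart from convexity, we assume only a solution with a square-integrable nonanticipativity multiplier. For Lipschitz costs, both counts are optimal up to logarithms. The method solves $\tilde O(\varepsilon^{-3})$ subproblems in total. We also prove that every method restricted to Lagrangian subproblems needs $\Omega(\varepsilon^{-4})$ of them in high dimension, however it samples.

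## 1. Introduction

### 1.1. Problem setup

We consider the stochastic program

$$
f^*=\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\mathbb E\,h(x,\omega). \tag{1}
$$

Here $h$ is a normal integrand and each $h(\cdot,\omega)$ is proper, closed and convex. Constraints, including those induced by a second stage, are encoded by the value $+\infty$. The distribution of $\omega$ may be continuous and is available only through independent draws.

Our question is whether PH can solve (1) itself by sampling while it runs, and how much speed it must give up to do so. We show that it can, and that it gains speed. We first review the relevant earlier work.

### 1.2. Classic progressive hedging algorithm

The algorithm of Rockafellar and Wets [19] works with finitely many scenarios. It solves a penalized subproblem for each, averages the solutions, and moves each multiplier by the scenario's deviation from the average. Applied to a sample from (1), it has three weaknesses.

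- Its iteration map is nonexpansive, but is not a strict contraction in general.
- Ergodic averages converge at rate $O(1/k)$, but the current iterate has the sharp worst-case rate $k^{-1/2}$ [8]. The usual stopping test examines the current iterate.
- Its limit solves only the sampled problem. Solutions of that problem can be far from optimal for (1) unless the sample size grows with $n$ [11].

### 1.3. Sampling inside progressive hedging

Bareilles et al. [2] randomize the choice of subproblems within a fixed finite scenario set. Our starting point is the work of Zhang, Zhang and Sen [23], who add new scenarios with zero multipliers during the run. They leave open whether the classic multiplier update can be shown to converge when there are infinitely many scenarios, and they seek a sampled method with a contraction property. To this end they replace the classic update by conjugate subgradient directions, line searches and a trust region. Under boundedness and Lipschitz assumptions, they state an $O(\varepsilon^{-2})$ bound on the expected number of iterations. Our proofs do not use their results.

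A related literature studies open networks, whose agents are replaced over time [14]. The closest algorithm to ours is Open ADMM [9], in which a newcomer restarts from its own minimizer. That analysis assumes that the closed system contracts toward its solution set, and it treats arrivals as disturbances.

In our analysis the arrivals produce the contraction. We replace each scenario with probability $\alpha$ per iteration and obtain the following results.

- The iteration contracts in mean square by the factor $1-\alpha$, for every convex problem and every penalty (Theorem 1).
- With $O(\alpha^{-2}\log\alpha^{-1})$ scenarios in memory, every iterate after the first $O(\alpha^{-1}\log\alpha^{-1})$ has expected out-of-sample error $O(\alpha)$. This is the main result (Theorem 3 and Corollary 1).
- Without replacement, no penalty and no sample size gives this rate (Proposition 1).

### 1.4. Anchoring and other accelerated methods

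Halpern's iteration [13] pulls all coordinates slightly toward an anchor. It gives $O(1/k)$ residuals for nonexpansive maps [15], including ADMM [21]. Replacement instead resets a few coordinates completely. This injects a mean squared error of order $\alpha$ in every iteration, so the root-mean-square consensus gap generally stays of order $\sqrt\alpha$. The residual that Halpern's analysis controls is therefore not accelerated here. The gain appears in the objective, in feasibility, and in the mean absolute consensus gap.

For Lipschitz costs on a ball, Woodworth et al. [22, Theorem 2] show that any method with proximal access to scenarios needs $\Omega(\varepsilon^{-1})$ parallel rounds in high dimension. Moreover, $\Omega(\varepsilon^{-2})$ scenarios are needed already for $h(x,\omega)=\omega x$ on $[-1,1]$. We match both bounds up to logarithms. The accelerated gradient method on Moreau envelopes in [22] also matches them, and it uses only $O(\varepsilon^{-2})$ subproblems, fewer than ours. Our theorem concerns the PH updates themselves and needs neither Lipschitz continuity nor a bounded domain.

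For almost surely constrained problems with a smooth stochastic objective, Fercoq et al. [12] also assume a square-integrable multiplier. They obtain $\tilde O(\varepsilon^{-2})$ sequential iterations for an averaged point. We use an accuracy measure of the same type as theirs.

### 1.5. Dual ascent without a proximal term

One may instead maximize the sampled Lagrangian dual directly, as in dual decomposition [7], by subgradient, conjugate subgradient or bundle steps. For separable problems with shared affine constraints, sampling the Lagrangian subproblems is known to save work [10]. Theorem 4 shows that for (1) it does not help in the worst case. The number of scenarios and the number of dual steps per scenario must multiply, which gives $\Theta(\varepsilon^{-4})$ subproblems in high dimension.

### 1.6. Convergence analysis using a tagged scenario

As observed in [23], copies of one scenario that enter at different times carry different multipliers. We make this dependence on age the object of the analysis. We insert a tagged scenario into a stationary run and compare all of its possible arrival times. Summation by parts over the geometric age distribution then cancels the leading error.

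The stationary run is built by coupling from the past [18]. Perturbing one scenario is in the spirit of algorithmic stability [4] and the cavity method [16]. Lemma 4 is a discrete, discounted form of Brézis's regularizing estimate for gradient flows [6].

## 2. Progressive Hedging with Resampling

The algorithm keeps $N$ slots, each holding a scenario and a multiplier. We write $|\cdot|$ for the Euclidean norm. There are four components.

- **Replacement.** In every iteration, each slot independently receives a fresh scenario with probability $\alpha\in(0,1/2]$.
- **Start of a new scenario.** A new scenario $\omega$ has multiplier zero and solution $z(\omega)$, where $z$ is a fixed square-integrable map. One may take a constant, or the wait-and-see solution with which PH is commonly initialized.
- **Primal update.** Every other slot solves the classic subproblem with a fixed penalty $\rho>0$.
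- **Averaging and dual update.** Discarding multipliers disturbs their zero sum. The average includes the correction that restores it. When nothing is replaced, this correction vanishes.

**Algorithm 1.** Draw $\omega^1,\dots,\omega^N$. Set $x_0^s=z(\omega^s)$, $\bar x_0=\frac1N\sum_s x_0^s$ and $\lambda_0^s=\rho(x_0^s-\bar x_0)$. For $k=1,2,\dots$:

1. For each $s$, with probability $\alpha$, redraw $\omega^s$ and set $\hat\lambda^s=0$ and $x_k^s=z(\omega^s)$. Otherwise set $\hat\lambda^s=\lambda_{k-1}^s$ and
$$x_k^s=\operatorname*{argmin}_x\ h(x,\omega^s)+\langle\hat\lambda^s,x\rangle+\tfrac\rho2|x-\bar x_{k-1}|^2 .$$
2. Set $\bar x_k=\frac1N\sum_s\big(x_k^s+\hat\lambda^s/\rho\big)$.
3. Set $\lambda_k^s=\hat\lambda^s+\rho(x_k^s-\bar x_k)$ for all $s$.

We always have $\sum_s\lambda_k^s=0$. Setting $\alpha=0$ gives classic PH.

## 3. Convergence Properties

### 3.1. Scenario Maps and the Contraction Property

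**Assumption 1.** There are a point $x^*$ and a square-integrable map $\lambda^*$ such that $h(x^*,\cdot)$ is integrable, $\mathbb E\lambda^*(\omega)=0$, and $-\lambda^*(\omega)\in\partial h(x^*,\omega)$ almost surely.

This is the primal-dual optimality condition for (1), so $f^*=f(x^*)$. Put

$$
R=\big(\mathbb E|z(\omega)-x^*|^2\big)^{1/2}+\rho^{-1}\big(\mathbb E|\lambda^*(\omega)|^2\big)^{1/2},\qquad \beta=1-\alpha,\qquad \ell=1+\ln(1/\alpha).
$$

The letter $C$ denotes absolute constants that may change from line to line.

In the lemmas, in Theorem 2, and in the proofs of Theorems 1 and 3, we normalize to $\rho=1$ and $x^*=0$. This amounts to dividing $h$ by $\rho$ and translating, and it leaves $R$ unchanged.

**Definition 1.** The *state* of slot $s$ is $u_k^s=\bar x_k+\lambda_k^s$. With $J_\omega$ the proximal map of $h(\cdot,\omega)$, the *scenario map* is
$$T_\omega(x,u)=u-x+J_\omega(2x-u).$$

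In these terms, $\bar x_k=\frac1N\sum_su_k^s$ and

$$
u_k^s=\begin{cases}z(\omega^s)&\text{if slot $s$ is replaced at time $k$,}\\ T_{\omega^s}(\bar x_{k-1},u_{k-1}^s)&\text{otherwise.}\end{cases}\tag{2}
$$

**Lemma 1.** *Fix $\omega$ and omit it from the notation.*

*(a) $|T(x+\xi,u+d)-T(x,u)|^2\le|d|^2+2\langle\xi,\xi-d\rangle$.*

*(b) The map $u\mapsto u-T(x,u)$ is 1-Lipschitz and is the gradient of a convex function.*

*(c) If $y=J(2x-u)$, then $2\,(h(y)-h(0))\le|u|^2-|T(x,u)|^2+2\langle x,x-u\rangle$.*

*Proof.* (a) We have $T(x,u)=\frac12u+\frac12(2J-I)(2x-u)$, and $2J-I$ is nonexpansive. The left side is thus at most $\frac12|d|^2+\frac12|2\xi-d|^2$, which equals the right side.

(b) A proximal map is 1-Lipschitz and equals $\nabla\Psi$ for a convex $\Psi$. The given map is the gradient of $u\mapsto\langle x,u\rangle+\Psi(2x-u)$.

(c) Since $g=2x-u-y\in\partial h(y)$, the left side is at most $2\langle g,y\rangle$. Expanding shows that the right side equals $2\langle g,y\rangle+|x-y|^2$. ∎

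**Theorem 1 (contraction).** *Consider two runs of Algorithm 1 with the same scenarios and replacement times. Let their starting points be arbitrary, with multipliers summing to zero, and independent of the later replacements. If $\Delta$ denotes the difference between the runs, then*
$$
\mathcal D_k=\mathbb E\Big[|\Delta\bar x_k|^2+\frac1{\rho^2N}\sum_s|\Delta\lambda_k^s|^2\Big]\quad\text{satisfies}\quad \mathcal D_{k+1}\le(1-\alpha)\mathcal D_k .
$$

*Proof.* The bracket equals $\frac1N\sum_s|\Delta u_k^s|^2$. A replaced slot has difference zero. Each slot survives with probability $\beta$, independently of the past, and then Lemma 1(a) applies. The terms $2\langle\Delta\bar x_k,\Delta\bar x_k-\Delta u_k^s\rangle$ sum to zero over $s$. ∎

**Remark.** Theorem 1 shows that the algorithm approaches a stationary regime at a linear rate. The rest of this section shows that this regime is within $O(\alpha)$ of optimality.

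### 3.2. The Stationary Run and a Tagged Scenario

From now on $N\ge4/\alpha^2$. Attach to every slot and every time $k\in\mathbb Z$ an independent Bernoulli($\alpha$) replacement mark and an independent scenario. We call this collection the *array*.

Almost surely there are arbitrarily early times at which all slots are replaced together. Hence (2) defines a unique process indexed by $\mathbb Z$, the *stationary run*. Its law is invariant under time shifts and permutations of the slots. At any time, its $N$ current scenarios are independent copies of $\omega$. Until the end of Section 3.4, $u_k^s$, $\bar x_k$ and $\lambda_k^s$ refer to this run.

**Lemma 2.** *The second moments of $u_k^s$, $\bar x_k$ and $\lambda_k^s$ are at most $9R^2$.*

*Proof.* First consider a run started at a finite time with all slots new. Let $m_k^2=\mathbb E\frac1N\sum_s|u_k^s-\lambda^*(\omega^s)|^2$, where $\omega^s$ is the current scenario. Initially $m_k\le R$.

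Assumption 1 gives $T_\omega(0,\lambda^*(\omega))=\lambda^*(\omega)$. Apply Lemma 1(a) relative to this point and average over $s$. The cross terms average to $2\langle\bar x_k,\bar\lambda\rangle$, where $\bar\lambda=\frac1N\sum_s\lambda^*(\omega^s)$. We have $\mathbb E|\bar\lambda|^2\le R^2/N\le\alpha^2R^2/4$ and $\mathbb E|\bar x_k-\bar\lambda|^2\le m_k^2$. Therefore
$$
m_{k+1}^2\le\beta\big(m_k^2+\alpha Rm_k+\alpha^2R^2/2\big)+\alpha R^2 .
$$
By induction $m_k\le2R$, so $\mathbb E|u_k^s|^2\le9R^2$.

Let the starting time tend to $-\infty$ and use Fatou's lemma to obtain the same bound for the stationary run. Finally, symmetry gives $\mathbb E|u_k^s|^2=\mathbb E|\bar x_k|^2+\mathbb E|\lambda_k^s|^2$. ∎

**Definition 2.** Let $\omega$ be a further scenario, independent of the array. For $j\in\mathbb Z$, *run $[j]$* uses the same array, except that slot 1 receives $\omega$ at time $j$ and is never replaced afterwards. Its slot-1 state and its average are denoted by $u_k[j]$ and $\bar x_k[j]$.

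The joint law of $\omega$ and all these runs is invariant under $(j,k)\mapsto(j+1,k+1)$.

In the stationary run, the scenario in slot 1 has age $a\ge0$ with probability $\pi_a=\alpha\beta^a$. Let $\Phi$ be a function of the array that does not involve the entries of slot 1 after time 0, and let $\Phi[j]$ be its value for run $[j]$. If $\Phi$ has an integrable lower bound, conditioning on the age at time 0 gives

$$
\mathbb E\,\Phi=\sum_{a\ge0}\pi_a\,\mathbb E\,\Phi[-a].\tag{3}
$$

We will compare runs $[0]$ and $[1]$. For $a\ge0$ put
$$
U_a=u_a[0],\quad X_a=\bar x_a[0],\quad \Lambda_a=U_a-X_a,
$$
and define $U'_a,X'_a,\Lambda'_a$ in the same way from run $[1]$. We use the differences

$$
\begin{aligned}
W_a&=U'_{a+1}-U_a, &\qquad \xi_a&=X'_{a+1}-X_a,\\
d_a&=U'_a-U_a, & \eta_a&=X'_a-X_a,\\
r_a&=U_{a+1}-U_a, & e_a&=X_a-\bar x_a .
\end{aligned}
$$

The first line compares the two runs at equal ages of the tagged scenario, and the second compares them at equal times. The vector $r_a$ is the gap between the tagged scenario's next solution and the current average. The vector $e_a$ is its effect on the average.

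For a sequence $Z=(Z_a)_{a\ge0}$ of random vectors, define
$$
\|Z\|_\pi^2=\sum_a\pi_a\mathbb E|Z_a|^2,\qquad \|Z\|_c^2=\sum_ac_a\mathbb E|Z_a|^2,\qquad c_a=\min\{a+1,1/\alpha\}\,\beta^a .
$$
Then $\|Z\|_c\le\|Z\|_\pi/\alpha$. Shifting the index by one in either direction, padding with zero if needed, increases either norm by a factor of at most $\sqrt2$.

By (3), shift invariance and Lemma 2, the sequences $U,X,\Lambda$ have $\pi$-norm at most $3R$. So do $U',X',\Lambda'$, because run $[1]$ agrees with the stationary run at time 0 and afterwards is distributed as run $[0]$ delayed by one step. All six differences therefore have $\pi$-norm at most $CR$.

**Lemma 3 (influence of one scenario).** *We have $\|e\|_\pi+\|\eta\|_\pi\le C\alpha R$. Moreover, every sequence $\Gamma$ satisfies*
$$
\sum_a\pi_a\mathbb E\,|\eta_a||\Gamma_a|\le\frac{10\,\alpha\ell}{N}\,\|d\|_c\|\Gamma\|_c .
$$

*Proof.* Take two runs whose arrays differ only in slot 1 and only at times $\ge0$. Let $S_a=\sum_{s\ge2}|\Delta u_a^s|^2$ and $\delta_a=|\Delta u_a^1|$. Then $S_0=0$ and $|\Delta\bar x_a|\le\sqrt{S_a/N}+\delta_a/N$.

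The bound of Lemma 1(a) is nonnegative, so it also covers replaced slots. Summing it over $s\ge2$ gives
$$
S_{a+1}\le S_a+2\langle\Delta\bar x_a,\Delta u_a^1-\Delta\bar x_a\rangle\le S_a+2\delta_a|\Delta\bar x_a|\le\big(\sqrt{S_a}+2\delta_a/\sqrt N\big)^2 .
$$
Consequently $|\Delta\bar x_a|\le\frac2N\sum_{b\le a}\delta_b$.

Write $\hat Z_a=\beta^{a/2}(\mathbb E|Z_a|^2)^{1/2}$ and $\kappa_a=\beta^{a/2}$. Minkowski's inequality gives $\hat\eta\le\frac2N\,\kappa*\hat d$. The sequence norms of the kernel are
$$
\|\kappa\|_\infty=1,\qquad\|\kappa\|_2=\alpha^{-1/2},\qquad\|\kappa\|_1\le2/\alpha .
$$
Young's inequality yields $\|\eta\|_\pi\le4\|d\|_\pi/(\alpha N)\le C\alpha R$. Comparing run $[0]$ with the stationary run gives the same bound for $e$.

The sum in the second claim is at most $\frac{2\alpha}N\sum_a(\kappa*\hat d)_a\hat\Gamma_a$. Split $\hat d$ into its parts on $\{a+1\le1/\alpha\}$ and $\{a+1>1/\alpha\}$. By Cauchy–Schwarz, the first part has 1-norm at most $\sqrt\ell\,\|d\|_c$. The second has 2-norm at most $\sqrt\alpha\,\|d\|_c$. Split $\hat\Gamma$ in the same way and apply Young's inequality to the four products. This gives
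$$
\sum_a(\kappa*\hat d)_a\hat\Gamma_a\le(\ell+2\sqrt\ell+2)\|d\|_c\|\Gamma\|_c\le5\ell\,\|d\|_c\|\Gamma\|_c .\qquad∎
$$

### 3.3. Regularity in the Age

The next lemma is deterministic. It does not require the map to have a fixed point. This matters because the current average may be infeasible for the tagged scenario.

**Lemma 4.** *Let $P=T_\omega(x,\cdot)$ for fixed $x$ and $\omega$, and let $V_{a+1}=P(V_a)+\nu_a$ for $a\ge0$. Then*
$$
\sum_ac_a|V_{a+1}-V_a|^2\le CA^2,\qquad\text{where}\quad A^2=|V_0|^2+\sum_a\pi_a|V_a|^2+\frac1{\alpha^2}\sum_a\pi_a|\nu_a|^2 .
$$

*Proof.* Assume $A<\infty$. By Lemma 1(a), $\beta P$ is a contraction. Let $p$ be its fixed point. By Lemma 1(b), $I-\beta P=\beta(I-P)+\alpha I$ is the 1-Lipschitz gradient of a convex function $M$. This function is minimized at $p$, and we normalize it so that $M(p)=0$. The recursion becomes
$$
V_{a+1}=\beta P(V_a)+\nu'_a=V_a-g_a+\nu'_a,\qquad g_a=\nabla M(V_a),\quad\nu'_a=\beta\nu_a+\alpha V_{a+1},
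$$
and $\sum_a\pi_a|\nu'_a|^2\le C\alpha^2A^2$.

We first bound $p$. The finite sum $S=\sum_a\pi_a|V_a-p|$ satisfies
$$
S=\alpha|V_0-p|+\beta\sum_a\pi_a|V_{a+1}-p|\le\alpha|V_0-p|+\beta^2S+C\alpha A .
$$
Since $1-\beta^2\ge\frac32\alpha$, we get $\frac32S\le|p|+CA$. Also $S\ge|p|-A$. Hence $|p|\le CA$.

Write $M_a=M(V_a)\ge0$. Smoothness and convexity give $\langle g_a,V_a-p\rangle\ge M_a+\frac12|g_a|^2$. Using $\beta|v+w|^2\le|v|^2+|w|^2/\alpha$, we obtain
$$
\beta|V_{a+1}-p|^2\le|V_a-p|^2-2M_a+|\nu'_a|^2/\alpha .
$$
Multiplying by $\beta^a$ and summing gives $\sum_a\beta^aM_a\le CA^2$.

The descent inequality gives $|g_a|^2\le2(M_a-M_{a+1})+|\nu'_a|^2$. With $c_{-1}=0$, we have $c_a-c_{a-1}\le\beta^a$. Summation by parts then yields
$$
\sum_ac_a|g_a|^2\le2\sum_a\beta^aM_a+\sum_ac_a|\nu'_a|^2\le CA^2 .
$$
The claim follows from $V_{a+1}-V_a=\nu'_a-g_a$. ∎

We apply the lemma at a fixed time, to the states that the tagged scenario would have at each possible age. Put
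$$
V_a=u_0[-a],\qquad V_a^+=u_1[-a]=T_\omega(\bar x_0[-a],V_a).
$$
For each $a$, shift invariance gives the equalities in law

$$
V_a\sim U_a,\qquad V_a^+-V_a\sim r_a,\qquad V_a^+-V_{a+1}\sim W_{a+1},\qquad \bar x_0[-a]-\bar x_0\sim e_a .\tag{4}
$$

**Lemma 5.** *$\|r\|_c\le C\,(R+\|W\|_\pi/\alpha)$.*

*Proof.* Let $\nu_a=V_{a+1}-T_\omega(\bar x_0,V_a)$. Lemma 1(a) gives
$$|\nu_a|\le|V_{a+1}-V_a^+|+\sqrt2\,|\bar x_0[-a]-\bar x_0|.$$
By (4) and Lemma 3, $\|\nu\|_\pi\le C(\|W\|_\pi+\alpha R)$. Apply Lemma 4 to each realization, note that $V_0=z(\omega)$, and take expectations. This bounds the $c$-norm of $(V_{a+1}-V_a)_a$ by $C(R+\|W\|_\pi/\alpha)$. Adding $(V_a^+-V_{a+1})_a$ and using (4) finishes the proof. ∎

### 3.4. The Key Estimate

We now show that the state of a scenario of given age changes by only $O(\alpha)$ from one iteration to the next. Delaying one arrival has an effect that is controlled by $r$. Lemma 5 controls $r$ by $W$, and the proof below controls $W$ by the effect of a delay. These estimates close once $N$ is of order $\ell/\alpha^2$.

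**Theorem 2.** *There is an absolute constant $C_0\ge4$ such that $N\ge C_0\ell/\alpha^2$ implies*
$$
\|W\|_\pi+\|\xi\|_\pi\le C\alpha R,\qquad\|r\|_c\le CR .
$$

*Proof.* Consider the finite quantity
$$
Q=\sum_a\pi_a\mathbb E\langle\xi_a,\xi_a-W_a\rangle=\sum_a\pi_a\mathbb E\langle\xi_a,\Lambda_a-\Lambda'_{a+1}\rangle .
$$

*Step 1: $Q$ controls the three norms.* Both runs start the tagged scenario at $z(\omega)$, so $W_0=0$. Lemma 1(a) gives
$$|W_{a+1}|^2\le|W_a|^2+2\langle\xi_a,\xi_a-W_a\rangle.$$
Taking expectations and summing with weights $\pi_a$ gives $\|W\|_\pi^2/\beta\le\|W\|_\pi^2+2Q$. Thus $0\le\alpha\|W\|_\pi^2\le2Q$.

Since $2\langle\xi_a,\xi_a-W_a\rangle\ge|\xi_a|^2-|W_a|^2$, we also have $\|\xi\|_\pi^2\le\|W\|_\pi^2+2Q$. Set $B=(R^2+Q/\alpha^3)^{1/2}$. Together with Lemma 5, these bounds give

$$
\|W\|_\pi+\|\xi\|_\pi\le C\alpha B,\qquad\|r\|_c\le CB .\tag{5}
$$

*Step 2: the leading terms of $Q$ cancel.* The multipliers sum to zero and the slots are exchangeable. Therefore
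$$
\mathbb E\langle\bar x_0-\bar x_{-1},\lambda_0^1\rangle=0,\qquad\mathbb E\langle\bar x_1-\bar x_0,\lambda_0^1\rangle=0 .
$$
By (3) and shift invariance, the first identity reads

$$
\sum_a\pi_a\mathbb E\langle X'_{a+1}-X'_a,\Lambda'_{a+1}\rangle=0 .\tag{6}
$$

For the second, let $\tilde x_1$ be the average that would result at time 1 if slot 1 were not replaced at that time. It differs from $\bar x_1$ only on an event of probability $\alpha$ that is independent of the past. On this event the difference is $\frac1N\big(T_{\omega^1}(\bar x_0,u_0^1)-z(\omega')\big)$, where $\omega^1$ and $\omega'$ are the outgoing and incoming scenarios. By (3), $\mathbb E|T_{\omega^1}(\bar x_0,u_0^1)|^2=\sum_a\pi_a\mathbb E|U_{a+1}|^2\le18R^2$. Applying (3) once more,

$$
\sum_a\pi_a\mathbb E\langle X_{a+1}-X_a,\Lambda_a\rangle=\mathbb E\langle\tilde x_1-\bar x_0,\lambda_0^1\rangle=\mathbb E\langle\tilde x_1-\bar x_1,\lambda_0^1\rangle\le\frac{C\alpha R^2}N .\tag{7}
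$$

Now use the two decompositions
$$\xi_a=(X_{a+1}-X_a)+\eta_{a+1}=(X'_{a+1}-X'_a)+\eta_a.$$
Pair the first with $\Lambda_a$ and the second with $\Lambda'_{a+1}$. By (6), (7) and $\pi_{a-1}=\pi_a/\beta$,

$$
Q\le\frac{C\alpha R^2}N+\sum_a\pi_a\mathbb E\langle\eta_a,\Gamma_a\rangle,\qquad\Gamma_a=\frac{\Lambda_{a-1}}\beta-\Lambda'_{a+1},\quad\Lambda_{-1}:=0 .\tag{8}
$$

*Step 3: the remainder is small.* For $a\ge1$, the definitions give
$$
d_a=W_{a-1}-r_{a-1},\qquad \Gamma_a=\frac\alpha\beta\Lambda_{a-1}-r_{a-1}+\xi_{a-1}-\eta_a+\xi_a-W_a .
$$
For $a=0$ we have $d_0=u_0^1-z(\omega)$. Also $-\Gamma_0$ has the law of $\Lambda_0=z(\omega)-\bar x_0+d_0/N$. Both have second moment at most $CR^2$, and $c_0=1$.

Hence (5), Lemma 3 and $\|\cdot\|_c\le\|\cdot\|_\pi/\alpha$ imply $\|d\|_c+\|\Gamma\|_c\le CB$. Inserting the second claim of Lemma 3 into (8) gives
$$
Q\le\frac{C_1\alpha\ell}N\Big(R^2+\frac Q{\alpha^3}\Big),
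$$
where $C_1$ is absolute. So far we have used only $N\ge4/\alpha^2$.

Take $C_0=\max\{4,2C_1\}$. Then $Q\le\frac12\alpha^3R^2+\frac12Q$, so $B^2\le2R^2$. The theorem follows from (5). ∎

### 3.5. Convergence Rate and Optimality

Since $f$ may be infinite arbitrarily close to $x^*$, we measure the cost through a Moreau envelope and bound infeasibility separately. For Lipschitz costs, Corollary 1 gives the ordinary optimality gap.

**Theorem 3 (main theorem).** *Let Assumption 1 hold. Run Algorithm 1 with any $\rho>0$, any $\alpha\in(0,1/2]$, and $N\ge C_0\ell/\alpha^2$. Let $\omega$ be a scenario independent of the run. Then, for every $k\ge2\ell/\alpha$,*

$$
\mathbb E\min_y\Big\{h(y,\omega)+\frac\rho{2\alpha}|y-\bar x_k|^2\Big\}\le f^*+C\alpha\rho R^2,\tag{9}
$$

$$
\mathbb E\operatorname{dist}\big(\bar x_k,\operatorname{dom}h(\cdot,\omega)\big)^2\le C\alpha^2R^2,\tag{10}
$$

$$
\mathbb E\Big[|\bar x_k-\bar x_{k-1}|+\frac1N\sum_s|x_k^s-\bar x_k|\Big]\le C\alpha\sqrt\ell\,R .\tag{11}
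$$

*The constants do not depend on the dimension, the distribution, $h$ or $\rho$.*

*Proof.* We first work with the stationary run.

*A nearby point of low cost.* Let
$$y_a=J_\omega(2\bar x_0[-a]-V_a)=\bar x_0[-a]+V_a^+-V_a,\qquad \hat y=\sum_a\pi_ay_a.$$
The series converges absolutely almost surely. Since $\sum_a\pi_aV_a=\alpha V_0+\beta\sum_a\pi_aV_{a+1}$,
$$
\hat y-\bar x_0=\sum_a\pi_a(\bar x_0[-a]-\bar x_0)+\sum_a\pi_a(V_a^+-V_{a+1})+\alpha\Big(\sum_a\pi_aV_{a+1}-V_0\Big).
$$
By (4), Lemma 3 and Theorem 2,

$$
\mathbb E|\hat y-\bar x_0|^2\le C\alpha^2R^2 .\tag{12}
$$

Let $\omega^1$ be the scenario in slot 1 at time 0. Put $y=J_{\omega^1}(2\bar x_0-u_0^1)$ and $u^+=T_{\omega^1}(\bar x_0,u_0^1)$. Assumption 1 gives $h(y,\omega^1)$ an integrable lower bound. By Jensen's inequality and (3),
$$\mathbb Eh(\hat y,\omega)\le\sum_a\pi_a\mathbb Eh(y_a,\omega)=\mathbb Eh(y,\omega^1).$$

Now take expectations in Lemma 1(c). Symmetry gives $\mathbb E\langle\bar x_0,\bar x_0-u_0^1\rangle=0$. Stationarity gives $\mathbb E|u_0^1|^2=\beta\,\mathbb E|u^+|^2+\alpha\,\mathbb E|z(\omega)|^2$. Therefore

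$$
\mathbb Eh(\hat y,\omega)\le f^*+\alpha R^2/2 .\tag{13}
$$

In particular, $\hat y\in\operatorname{dom}h(\cdot,\omega)$ almost surely.

*The residuals.* By (3), Lemma 3 and Theorem 2,
$$\mathbb E|\bar x_0-\bar x_{-1}|^2=\|\xi-\eta\|_\pi^2\le C\alpha^2R^2.$$
If slot 1 survives at time 1, then $x_1^1-\bar x_0=u^+-u_0^1$. Otherwise $x_1^1$ is a new starting point. So (3) and Cauchy–Schwarz give
$$
\mathbb E|x_1^1-\bar x_0|\le4\alpha R+\sum_a\pi_a\mathbb E|r_a|\le4\alpha R+\alpha\Big(\sum_a\frac{\beta^{2a}}{c_a}\Big)^{1/2}\|r\|_c .
$$
The last sum is at most $\ell+1$. This proves (11) for the stationary run.

*Transfer to Algorithm 1.* Start the algorithm with the scenarios that the stationary run holds at time 0, and use the same array afterwards. This gives the algorithm its correct law and keeps it independent of $\omega$.

Lemma 2 gives $\mathcal D_0\le16R^2$. For $k\ge2\ell/\alpha$ we have $\beta^{k-1}\le\alpha^2$, so Theorem 1 gives $\mathcal D_k\le\mathcal D_{k-1}\le16\alpha^2R^2$.

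Construct $\hat y$ at time $k$. By (12), it is within $C\alpha R$ of the algorithm's $\bar x_k$ in root mean square. With (13), this proves (9) and (10).

Finally, proximal maps are nonexpansive, so
$$\sum_s|\Delta x_k^s|^2\le\sum_s|2\Delta\bar x_{k-1}-\Delta u_{k-1}^s|^2=\sum_s|\Delta u_{k-1}^s|^2.$$
Hence (11) transfers as well. Undoing the normalization restores the factors $\rho$. ∎

**Corollary 1.** *Let $X$ be a compact convex set of diameter $D$. Suppose that $h(\cdot,\omega)$ is $G$-Lipschitz on $X$ and infinite outside $X$, that $h(x,\cdot)$ is integrable for $x\in X$, and that $z(\omega)\in X$. For $N$ and $k$ as in Theorem 3, the projection $\Pi_X\bar x_k$ satisfies*
$$
\mathbb Ef(\Pi_X\bar x_k)-f^*\le C\alpha\,(\rho D^2+G^2/\rho).
$$
*With $\rho=G/D$, an expected gap of $\varepsilon GD$ is reached in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations. This takes $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$ scenarios in expectation and $O(\varepsilon^{-3}\log^2\varepsilon^{-1})$ subproblems.*

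*Proof.* Extend $h(\cdot,\omega)$ from $X$ to a convex $G$-Lipschitz function $h_0(\cdot,\omega)$ on $\mathbb R^n$ by infimal convolution with $G|\cdot|$. For a convex integrand with finite expectation, the subdifferential of the expectation is the expectation of the subdifferentials [20, Chapter 7].

At a minimizer $x^*$ there is thus a measurable $q(\omega)\in\partial h_0(x^*,\omega)$ such that $-\mathbb Eq$ is normal to $X$. Assumption 1 holds with $\lambda^*=\mathbb Eq-q$, and $R\le D+G/\rho$.

For $y\in X$ we have $|y-x|\ge|y-\Pi_Xx|$. Hence
$$h(y,\omega)+\frac\rho{2\alpha}|y-x|^2\ge h(\Pi_Xx,\omega)-\frac{\alpha G^2}{2\rho}.$$
Now apply (9). For the counts, take $\alpha$ proportional to $\varepsilon$ and the smallest admissible $N$ and $k$. The algorithm draws $N(1+\alpha k)$ scenarios in expectation and solves at most $N(k+1)$ subproblems. ∎

**Remark.** In the setting of Corollary 1, restart the algorithm with $\alpha=2^{-j}$ for $j=1,2,\dots$, keeping $\rho$ fixed. The outputs have summable expected gaps, so their objective values converge to $f^*$ almost surely. Thus the classic multiplier step with a constant penalty suffices to solve (1) under a continuous distribution.

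## 4. Lower Bounds

### 4.1. Progressive Hedging on a Fixed Sample

We adapt the standard two-subspace example [3, 8] so that it holds for every sample.

**Proposition 1.** *For each integer $K\ge1$ there is a problem in $\mathbb R^2$ that satisfies Assumption 1 with $R=1$ and has the following property. For every $\rho$ and every sample, classic PH satisfies*
$$
\max_{k\in\{K,2K\}}\ \mathbb E_\omega\operatorname{dist}\big(\bar x_k,\operatorname{dom}h(\cdot,\omega)\big)\ge\frac1{11\sqrt K}.
$$

*Proof.* Let $\theta=\arcsin(1/(2\sqrt K))$. Let $\omega=\pm1$ with equal probability, and let $h(\cdot,\omega)$ be the indicator of the line spanned by $(\cos\theta,\omega\sin\theta)$. Take $z=(1,0)$, $x^*=0$ and $\lambda^*=0$. The states $u_k$ do not depend on $\rho$.

Give $(\mathbb R^2)^N$ the averaged inner product. Let $P_1$ project onto the constant vectors, and let $P_2$ project onto the product of the sampled lines. Then (2) reads
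$$u_{k+1}=[P_2P_1+(I-P_2)(I-P_1)]u_k.$$

The sample average of the projections onto the lines has trace 1, and its quadratic form at $z$ is $\cos^2\theta$. Let $\mu=\cos^2\varphi\ge\cos^2\theta$ be its top eigenvalue, with unit eigenvector $v$. Then $\cos^2\theta\le\langle z,v\rangle^2+1-\mu$, so $\langle z,v\rangle^2\ge1/2$.

The span of the constant vector $v$ and its image under $P_2$ is invariant under both projections. On this span the iteration is a rotation by $\varphi$ scaled by $\cos\varphi$, or the identity if $\varphi=0$. Hence
$$
\langle\bar x_k,v\rangle=\cos^k\!\varphi\,\cos(k\varphi)\,\langle z,v\rangle .
$$
For $k\le2K$ we have $\cos^k\varphi\ge(1-\frac1{4K})^K\ge\frac34$. The double-angle formula gives $\max\{|\cos K\varphi|,|\cos2K\varphi|\}\ge\frac12$.

The expected distance from a point $x$ to the random line is $\max\{|x_1|\sin\theta,|x_2|\cos\theta\}\ge|x|\sin\theta/\sqrt2$. Multiplying these bounds gives $3/(32\sqrt K)$. ∎

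**Remark.** On the same problem, (10) gives Algorithm 1 an error of $O(K^{-1}\log K)$ at every iteration $k\ge K$.

### 4.2. Methods Using Lagrangian Subproblems

Let $X$ be the ball of radius 4 in $\mathbb R^n$, and let each $h(\cdot,\omega)$ be convex and 7-Lipschitz on $X$. Other constants follow by scaling.

A *Lagrangian method* may draw any number of independent scenarios, but it learns about them only through queries. A query names a drawn scenario and a vector $\lambda$. It returns the value and some minimizer of
$$
\psi(\lambda,\omega)=\min_{x\in X}\ h(x,\omega)+\langle\lambda,x\rangle .
$$
The method may be randomized and fully adaptive, and it may revisit scenarios.

The proof below places a hidden-sign construction from nonsmooth optimization [5, 17] inside each scenario of a standard statistical lower bound [1].

**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon\le1/24$. Suppose that a Lagrangian method makes at most $M$ queries and returns $\hat x\in X$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$, for all such problems and all choices of returned minimizers. Then*
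$$
M\ge c\,\varepsilon^{-2}\min\{n,\varepsilon^{-2}\}
$$
*for an absolute constant $c>0$. Conversely, $O(\varepsilon^{-2}\min\{n\log\varepsilon^{-1},\varepsilon^{-2}\})$ queries suffice.*

*Proof.* Put
$$
m=\min\{\lfloor n/2\rfloor,\lfloor(24\varepsilon)^{-2}\rfloor\},\qquad\delta=\frac1{3\sqrt m},\qquad b=\frac{4\varepsilon}\delta\le\frac12,\qquad V=[-\delta,\delta]^m .
$$
Write $x=(v,w,t)$ with $v,w\in\mathbb R^m$, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^m$.

*The instances.* Fix $\theta\in\{\pm1\}^m$. A scenario is a triple $(i,\zeta,\tau)$. The index $i$ is uniform on $\{1,\dots,m\}$. Given $i$, the sign $\zeta$ has mean $b\theta_i$. The vector $\tau$ is uniform on $\{\pm1\}^m$ and independent of $(i,\zeta)$.

Let $h(\cdot,\omega)$ be the largest convex function on $X$ that is at most

1. $\zeta v_i$ at the points $(v,0,0)$ with $v\in V$;
2. $-2\delta$ at the points $(v,\tau_j\mathbf e_j,0)$ with $v\in V$ and $j\le m$;
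3. $12$ at every point of $X$.

A query can be answered by minimizing cost plus $\langle\lambda,\cdot\rangle$ over these three families.

The first two families have norm at most 2 and cost at least $-1$. Thus $\psi(\lambda,\omega)=12-4|\lambda|$ whenever $|\lambda|\ge7$. For $x\in X$, the supremum in $h(x,\omega)=\sup_\lambda\{\psi(\lambda,\omega)-\langle\lambda,x\rangle\}$ can therefore be restricted to $|\lambda|\le7$. So $h(\cdot,\omega)$ is 7-Lipschitz.

*A good solution reveals $\theta$.* The convex function $\zeta v_i-3\delta\langle\tau,w\rangle+\operatorname{dist}(v,V)$ obeys all three bounds, so it lies below $h$. Taking expectations,
$$
f(x)\ge\tfrac bm\langle\theta,v\rangle+\operatorname{dist}(v,V)\ge\tfrac bm\langle\theta,\Pi_Vv\rangle .
$$
Also $f^*\le f(-\delta\theta,0,0)\le-b\delta$. Hence

$$
f(x)-f^*\ge\frac{4\varepsilon}m\,\#\{j:\theta_jv_j\ge0\}.\tag{14}
$$

*Each scenario hides $(i,\zeta)$.* Let $p$ and $q$ be the blocks of $\lambda$ that multiply $v$ and $w$. The best value in family 1 is at least $-\delta-\delta\|p\|_1$. The best value in family 2 is $-2\delta-\delta\|p\|_1+\min_j\tau_jq_j$.

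To answer a query, inspect the signs $\tau_j$ in order of nonincreasing $|q_j|$, and stop at the first $j$ with $\tau_jq_j\le0$. This $j$ minimizes $\tau_jq_j$, so family 2 beats family 1. The answer can then be computed from $\lambda$ and the inspected signs. If there is no such $j$, all $m$ signs have been inspected, and we *disclose* $(i,\zeta)$. We may assume that the method sees all inspected signs and disclosed pairs.

A sign inspected for the first time stops the scan with conditional probability at least $1/2$. Each query thus reveals at most two new signs in expectation. The expected number of disclosed scenarios is at most $2M/m$.

*Counting information.* Let $\theta$ and $\theta'$ differ in one coordinate. The laws of $(i,\zeta)$ under them have Kullback–Leibler divergence $\frac bm\ln\frac{1+b}{1-b}\le4b^2/m$. An undisclosed pair is independent of the transcript so far, and the law of the signs $\tau$ does not depend on $\theta$.

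By the chain rule, the two transcripts have divergence at most $8Mb^2/m^2$. By Pinsker's inequality, their total variation distance is at most $2b\sqrt M/m$. For uniform $\theta$ and every $j$, it follows that
$$
\mathbb P(\theta_j\hat v_j\ge0)\ge\tfrac12-b\sqrt M/m .
$$
By (14), these probabilities average to at most $1/4$. Therefore $M\ge m^2/(16b^2)=m/(2304\,\varepsilon^2)$.

*The upper bound.* For $x\in X$, the function $\lambda\mapsto\psi(\lambda,\omega)-\langle\lambda,x\rangle$ is concave and 8-Lipschitz. Its maximum over $|\lambda|\le7$ is $h(x,\omega)$, and a query supplies its value and a supergradient. The subgradient method finds an $\varepsilon$-maximizer $\lambda$ in $O(\varepsilon^{-2})$ queries, and the center-of-gravity method does so in $O(n\log\varepsilon^{-1})$ queries [17]. Then $-\lambda$ is a bounded $\varepsilon$-subgradient of $h(\cdot,\omega)$ at $x$. Projected stochastic subgradient descent with these vectors reaches accuracy $O(\varepsilon)$ in $O(\varepsilon^{-2})$ steps. ∎

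**Remark.** Corollary 1 applies to this class. When $n\ge\varepsilon^{-2}$, Algorithm 1 solves $\tilde O(\varepsilon^{-3})$ subproblems, whereas every Lagrangian method needs $\Omega(\varepsilon^{-4})$ in the worst case.

## 5. Conclusion

Replacing scenarios during the run improves progressive hedging in three ways.

1. It makes the iteration a strict contraction in mean square, with a factor that does not depend on the problem or the penalty.
2. It lowers the iteration count for the current iterate from order $\varepsilon^{-2}$ to $O(\varepsilon^{-1}\log\varepsilon^{-1})$, with no line search, extrapolation or averaging over iterations.
3. It gives guarantees for the true problem from a nearly optimal, dimension-free number of scenarios, without relatively complete recourse.

Without the proximal term, no sampling rule achieves a comparable number of subproblems in high dimension.

The results have limits. The rate $\alpha$ is chosen from the target accuracy, and the error bound still depends on $\rho$. We have not optimized the constants or run numerical experiments. The total of $\tilde O(\varepsilon^{-3})$ subproblems exceeds the $O(\varepsilon^{-2})$ that stochastic gradient methods attain for Lipschitz costs. Closing this gap within PH, and extending Theorem 2 to scenario trees, remain open.

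## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar, M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58, 2012.

[2] G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, J. Malick. Randomized progressive hedging methods for multi-stage stochastic programming. *Ann. Oper. Res.* 295, 2020.

[3] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory* 185, 2014.

[4] O. Bousquet, A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.

[5] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63, 2017.

[6] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

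[7] C. C. Carøe, R. Schultz. Dual decomposition in stochastic integer programming. *Oper. Res. Lett.* 24, 1999.

[8] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[9] D. Deplano, N. Bastianello, M. Franceschelli, K. H. Johansson. Optimization and learning in open multi-agent systems. arXiv:2501.16847, 2025.

[10] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[12] O. Fercoq, A. Alacaoglu, I. Necoara, V. Cevher. Almost surely constrained convex optimization. *ICML*, 2019.

[13] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73, 1967.

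[14] J. M. Hendrickx, M. G. Rabbat. Stability of decentralized gradient descent in open multi-agent systems. *IEEE CDC*, 2020.

[15] F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.

[16] M. Mézard, G. Parisi, M. A. Virasoro. *Spin Glass Theory and Beyond.* World Scientific, 1987.

[17] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[18] J. G. Propp, D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 1996.

[19] R. T. Rockafellar, R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16, 1991.

[20] A. Shapiro, D. Dentcheva, A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory.* SIAM, 2009.

[21] D. Sun, Y. Yuan, G. Zhang, X. Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. *SIAM J. Optim.* 35, 2025.

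[22] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[23] D. Zhang, Y. Zhang, S. Sen. An adaptive sampling-based progressive hedging algorithm for stochastic programming. arXiv:2407.20944, 2024.
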